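# Sharp asymptotics of the multiplicative spherical integral on both sides of its transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** At exponential order, the low-rank multiplicative spherical integral is described by the logarithm of the $S$-transform, with a transition at a critical exponent. We compute the integral itself, up to a factor $1+o(1)$, for every $\beta>0$ and for ordered positive exponents. Below the transition the exponents interact in pairs, through a divided difference of the $S$-transform. This formula holds for rank $o(N^{1/3})$, and in general no further. Beyond the transition, a fixed number $r$ of exponents and the $r$ largest eigenvalues split off as an $r$-dimensional spherical integral. This requires a gap between these exponents and the others, and a relative gap $(\ln N)^2/N$ in the spectrum. At fixed rank, under a regularity condition at the edge, the two results combine into one formula, in which at most one exponent may be critical. We deduce equivalents for Jack polynomials with finitely many long, well separated rows.

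## 1 Introduction

### 1.1 The multiplicative spherical integral and the $S$-transform

Put $\theta=\beta/2$ and let $a=(a_1\ge\dots\ge a_N>0)$. For $\beta=1,2,4$, let $D_m(a)$ be the $m$-th leading principal minor of a Haar conjugate of $\mathrm{Diag}(a)$. For general $\beta>0$, it is the product of the entries of level $m$ of the $\beta$-corners process, recalled in Section 2. The *multiplicative spherical integral* is

$$\mathcal J_a(s)=\mathbb E\prod_{m=1}^N D_m(a)^{s_m-s_{m+1}},\qquad s_{N+1}=0.\tag{1}$$

We omit trailing zeros of $s$. We study the rank $k$ scaling

$$s_i=\theta Nz_i,\qquad z_1\ge\dots\ge z_k>0=z_{k+1}=\dots=z_N.$$

Let $\mu$ be a probability measure on $[0,\infty)$ whose support has right edge $a_+\in(0,\infty)$. Set $\mathcal T_\mu(w)=\int\frac{x}{w-x}\mu(dx)$ and $z_c=\mathcal T_\mu(a_+)\in(0,\infty]$. For $0<z<z_c$, let $w_\mu(z)>a_+$ solve $\mathcal T_\mu(w)=z$. For $z\ge z_c$, let $w_\mu(z)=a_+$. The modified $S$-transform and the primitive of its logarithm are

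$$\tilde{\mathcal S}_\mu(z)=\frac z{1+z}\,w_\mu(z),\qquad H_\mu(z)=\int_0^z\ln\tilde{\mathcal S}_\mu .\tag{2}$$

A subscript $a$ refers to the empirical measure $\mu_a$, for which $z_c=\infty$.

Suppose that $\mu_a\to\mu$ weakly and $a_1\to a_+$. Mergny and Potters [1] obtained, by a saddle-point argument valid for all $\beta>0$,

$$\frac1{\theta N}\ln\mathcal J_a(\theta Nz)\longrightarrow H_\mu(z).\tag{3}$$

They conjectured that the limit at rank $k$ is $\sum_iH_\mu(z_i)$.

### 1.2 Beyond the exponential order

Husson [2] proved (3) and the conjecture for $\beta=1,2$, allowing outliers and exponents of both signs. The additive analogues are due to Guionnet and Maïda [3] in rank one, Guionnet and Husson [4] in finite rank, and Husson and Ko [5] in sublinear rank. Guionnet and Huang [6] treated Jack polynomials with an extensive number of rows. These limit theorems all concern the leading order of the logarithm.

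Finer results are known in special cases. The closest is that of Gorin and Sun [7], who use determinantal formulas to obtain precise asymptotics for $\beta=2$ at fixed rank. In our parametrization their result covers small positive $z_i$. See also Gorin and Panova [8] for Schur polynomials in the dual regime. For the additive integral of rank one, the constant term below the transition is studied in [3], and Baik and Lee [9] analyze both phases for rigid random spectra.

Here we determine $\mathcal J_a(s)$ up to a factor $1+o(1)$ for every $\beta>0$, in both phases. The answer involves the kernel

$$\kappa_\mu(z,z')=1-z'(1+z)\frac{\tilde{\mathcal S}_\mu(z)-\tilde{\mathcal S}_\mu(z')}{(z-z')\,\tilde{\mathcal S}_\mu(z')}=\frac{z(1+z')}{z-z'}\Big(1-\frac{w_\mu(z)}{w_\mu(z')}\Big),\tag{4}$$

extended by continuity to $z=z'<z_c$. For instance, in the setting of (3), suppose that the $z_i$ stay in a compact subset of $(0,z_c)$ and $k=o(N^{1/3})$. Then

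$$\mathcal J_a(s)\sim\prod_{l\le k}e^{\theta NH_a(z_l)}\kappa_a(z_l,z_l)^{1/2}\prod_{i<l\le k}\kappa_a(z_i,z_l)^{\theta}.$$

Section 2 collects two exact identities. Section 3 proves the formula above with an explicit error bound (Theorem 1). It then lets the largest exponent cross the transition, at fixed rank (Theorem 2). Section 4 treats a fixed number of exponents beyond the transition, under the gap conditions (22) and with outliers allowed (Theorem 3). It ends with the sharp form of (3) at fixed rank, under the edge condition (30) and with at most one critical exponent (Theorem 4). Section 5 is about Jack polynomials.

## 2 Exact representations for all $\beta>0$

For a vector $x$, write $|x|=\sum x_j$ and $\det x=\prod x_j$. Write $b\prec a$ if $a_j\ge b_j\ge a_{j+1}$ for all $j$. Put

$$\Delta(a)=\prod_{i<j}|a_i-a_j|,\qquad \Delta(a,b)=\prod_{i,j}|a_i-b_j|,\qquad \mathcal A(a,b)=\frac{\Delta(b)\Delta(a,b)^{\theta-1}}{\Delta(a)^{2\theta-1}},$$

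and $\Pi_a(w)=\prod_j(1-a_j/w)^{-\theta}$ for $w>a_1$.

### 2.1 Removing the first exponent

Level $N$ of the corners process is $a$. To obtain the next level, draw a Dirichlet$(\theta,\dots,\theta)$ vector $\gamma$ and take the zeros of $\sum_j\gamma_j\prod_{l\ne j}(x-a_l)$. Then iterate with independent Dirichlet vectors [10].

These zeros are the eigenvalues of $\mathrm{Diag}(a)$ compressed to the hyperplane orthogonal to $(\sqrt{\gamma_j})_j$. They are therefore continuous and nondecreasing in $a$. Hence $\mathcal J_a(s)$ is continuous in $a$, and it is *nondecreasing in each $a_j$* when $s_1\ge\dots\ge s_N\ge0$.

We use two classical facts.

* **Dixon–Anderson change of variables** [11, Ch. 4]. Let the $a_j$ be distinct. As $\gamma$ ranges over the simplex, the zeros $b$ of $\sum_j\gamma_j/(x-a_j)$ range over $\{b\prec a\}$, and
$$\prod_j\gamma_j^{\theta-1}d\gamma=\mathcal A(a,b)\,db.\tag{5}$$
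The same identity holds for $\gamma\in(0,\infty)^N$ and the $N$ zeros of $1-\sum_j\gamma_j/(x-a_j)$. These range over $b_1>a_1>b_2>\dots>b_N>a_N$.
* **Jack polynomials** [12, 13]. For a partition $\lambda$ one has $\mathcal J_a(\lambda)=P_\lambda(a)/P_\lambda(1^N)$, where $P_\lambda$ is the Jack polynomial of parameter $1/\theta$. Moreover $P_\lambda(a)=(\det a)^{\lambda_1}P_{\bar\lambda}(1/a)$, with $\bar\lambda_i=\lambda_1-\lambda_{N+1-i}$.

With $D_0=1$, the second fact says that the two bounded vectors below have the same moments. Therefore

$$\big(D_m(a)\big)_m\overset{\rm law}=\big(\det a\cdot D_{N-m}(1/a)\big)_m.$$

The first corner step from $1/a$ leads to $1/b$, where $b\prec a$ is defined by

$$\frac{\prod_l(x-b_l)}{\prod_j(x-a_j)}=\sum_j\frac{\tilde\gamma_j}{x-a_j},\qquad\tilde\gamma_j=\frac{\gamma_ja_j}{\gamma\cdot a}.\tag{6}$$

Taking $x=0$ gives $\gamma\cdot a=\det a/\det b$. We apply the identity in law once more, to $b$, and obtain

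$$\big(D_m(a)\big)_m\overset{\rm law}=\big((\gamma\cdot a)D_{m-1}(b)\big)_m,\qquad \mathcal J_a(s)=\mathbb E\big[(\gamma\cdot a)^{s_1}\mathcal J_b(s_2,s_3,\dots)\big].\tag{7}$$

For $\beta=1,2$ this is the conditioning on the first column used in [2, 4].

The law of $\tilde\gamma$ has density $(\det a)^{-\theta}(\sum_j\tilde\gamma_j/a_j)^{-N\theta}$ with respect to the Dirichlet law. By (5), for distinct $a_j$, we can thus write $\mathcal J_a(s)=\int_{b\prec a}\mathcal K_{s_1}(a,b)\mathcal J_b(s_2,\dots)\,db$, with

$$\mathcal K_\sigma(a,b)=\frac{\Gamma(N\theta)}{\Gamma(\theta)^N}\,\frac{(\det a)^{\sigma+(N-1)\theta}}{(\det b)^{\sigma+N\theta}}\,\mathcal A(a,b).\tag{8}$$

### 2.2 The Baxter operator

Let $u_1>\dots>u_n>0$ and $y\in(0,\infty)^n$. Define $u'_1>u_1>u'_2>\dots>u'_n>u_n$ by

$$\rho(x):=\prod_l\frac{x-u'_l}{x-u_l}=1-\sum_j\frac{y_ju_j}{x-u_j}.\tag{9}$$

Then $\det u'/\det u=1+|y|$. By (5), we may define a kernel by

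$$\mathcal Q_\sigma(u,u')\,du':=\frac{\prod_jy_j^{\theta-1}\,dy}{\Gamma(\theta)^n(1+|y|)^{\sigma+(n+1)\theta}}=\frac{(\det u)^{\sigma+n\theta}\,\mathcal A(u,u')\,du'}{\Gamma(\theta)^n(\det u')^{\sigma+(n+1)\theta}}.\tag{10}$$

For $v_1\ge\dots\ge v_n\ge0$ and $\sigma>v_1$ we have

$$\int\mathcal Q_\sigma(u,u')\mathcal J_{u'}(v)\,du'=\Lambda_\sigma(v)\mathcal J_u(v),\qquad\Lambda_\sigma(v)=\prod_{l=1}^n\frac{\Gamma(\sigma-v_l+\theta l)}{\Gamma(\sigma-v_l+\theta(l+1))}.\tag{11}$$

This is a form of the $Q$-operator relation of Kuznetsov, Mangazeev and Sklyanin [14]; see also [15]. We include a proof for real exponents.

Take $a=(x,u)$ and compute the limit in law of $(D_m(a)/x)_m$, as $x\to\infty$, in two ways. In each Dirichlet vector, call $\gamma_0$ the weight of the large entry. By (7), the limit is $(\gamma_0D_{m-1}(u'))_m$, with $y_j=\gamma_j/\gamma_0$.

Now follow the corners process instead. From level $l+1$ to level $l$, the large entry is asymptotically multiplied by $B_l=1-\gamma_0$, which has law $\mathrm{Beta}(l\theta,\theta)$. The other entries perform a corner step with weights $\gamma_j/(1-\gamma_0)$, which are independent of $B_l$. So the limit is also $(B_m\cdots B_nD_{m-1}(u))_m$, with independent factors. Hence

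$$\mathbb E\big[\gamma_0^\sigma\mathcal J_{u'}(v)\big]=\mathcal J_u(v)\prod_l\mathbb E\,B_l^{\sigma-v_l}.$$

This is (11) multiplied by $\Gamma((n+1)\theta)/\Gamma(\theta)$.

## 3 Asymptotic behavior up to the transition

In Sections 3.1 and 3.2, all constants depend only on $\beta$.

### 3.1 Gamma variables and a local limit estimate

For a spectrum with $N$ entries, set

$$\mathcal G_a(s)=\mathcal J_a(s)\prod_l\frac{\Gamma(\theta(N-l+1)+s_l)}{\Gamma(\theta(N-l+1))},\qquad p_j(w)=\frac{a_j}{w-a_j}.\tag{12}$$

Write $\gamma=\xi/|\xi|$ with independent $\mathrm{Gamma}(\theta)$ variables $\xi_j$. Then (7) becomes $\mathcal G_a(s)=\mathbb E[(\xi\cdot a)^{s_1}\mathcal G_b(s_2,\dots)]$. We rescale $\xi_j$ by $1+p_j(w)$, as is done with Gaussian variables in [3]. For all $w,w'>a_1$ this gives

$$\mathcal G_a(s)=w^{s_1}\Pi_a(w)\,\mathbb E\big[X^{s_1}e^{-X}\mathcal G_b(s_2,\dots)\big],\qquad\Pi_b(w')=\Pi_a(w')\,(X/Y)^\theta.\tag{13}$$

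Here $X=\sum_jp_j(w)\xi_j$ and $Y=\sum_jp_j(w)(1+p_j(w'))\xi_j$. The vector $b$ is given by (6) with $\tilde\gamma_j=p_j(w)\xi_j/X$, and the second identity is (6) at $x=w'$.

For any nonnegative vector $p$ and $\sigma>0$, let $X=p\cdot\xi$ and

$$f(p,\sigma)=\frac{\mathbb E[X^\sigma e^{-X}]}{\Gamma(\sigma+1)}=\frac1{2\pi}\int_{\mathbb R}\phi(t)\,dt,\qquad\phi(t)=(1+\mathrm it)^{-\sigma-1}\prod_j(1-\mathrm ip_jt)^{-\theta}.\tag{14}$$

The Fourier formula holds because $f$ is the density at $0$ of $X-\zeta$, where $\zeta$ is an independent $\mathrm{Gamma}(\sigma+1)$ variable. The mean and variance of $X-\zeta$ are

$$m=\theta|p|-\sigma-1,\qquad V=\theta\sum_jp_j^2+\sigma+1.$$

In rank one, (13) and (14) express $\mathcal J_a$ as an absolutely convergent single integral.

**Lemma 1.** *If $h\ge\max(1,\max_jp_j)$ and $V\ge8h^2$, then*

$$\frac{1-C(h^2+m^2)/V}{\sqrt{2\pi V}}\le f(p,\sigma)\le\frac1{2\pi}\int|\phi|\le\frac{1+Ch^2/V}{\sqrt{2\pi V}}.$$

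*Proof.* By concavity of the logarithm,

$$e^{-Vt^2/2}\le|\phi(t)|\le(1+h^2t^2)^{-V/(2h^2)}.$$

The right side has integral $\sqrt{2\pi/V}\,(1+O(h^2/V))$, which gives the upper bound. Its integrals against $t^2$ and $t^6$ are $O(V^{-3/2})$ and $O(V^{-7/2})$. Also $|\arg\phi(t)-mt|\le hV|t|^3/3$, so $1-\cos\arg\phi\le m^2t^2+h^2V^2t^6/9$. This gives the lower bound. ∎

### 3.2 The rank $k$ formula

Let $w_i=w_a(z_i)$, so that $a_1<w_1\le\dots\le w_k$. Put

$$h_i=\frac{w_i}{w_i-a_1},\qquad\Sigma_{il}=\sum_jp_j(w_i)\big(1+p_j(w_l)\big),\qquad M_i=\frac{\Sigma_{ii}}{h_i^2}=\sum_j\frac{a_j}{w_i}\Big(\frac{w_i-a_1}{w_i-a_j}\Big)^2.\tag{15}$$

The number $M_i$ is an effective count of the eigenvalues that contribute at the saddle point $w_i$. For $l\ge i$ we have

$$\kappa_a(z_i,z_l)=\frac{Nz_i(1+z_l)}{\Sigma_{il}},\qquad\Sigma_{il}\ge M_ih_ih_l,\qquad\frac{Nz_i}{h_i^2}\le M_i\le\min(N,Nz_i).\tag{16}$$

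The first relation follows from partial fractions and $\sum_jp_j(w_i)=Nz_i$. The second holds because $(w-a_1)/(w-a_j)$ is nondecreasing in $w$. The third is immediate from (15).

Define

$$\Phi_i(b)=\prod_{l=i}^k\frac{\Gamma(s_l+1)\,w_l^{s_l}\,\Pi_b(w_l)}{\sqrt{2\pi\theta\Sigma_{ll}}}\prod_{i\le j<l\le k}\Big(\frac{Nz_j}{\Sigma_{jl}}\Big)^\theta.$$

The points $w_l$ and the sums $\Sigma_{jl}$ are always those of $a$.

**Lemma 2.** *There are $c,C>0$ with the following property. Let $M\le\min_{l\ge i}M_l$ and $k^2\le cM$. Let $b$ have $N-i+1$ entries, with $a_{j+i-1}\le b_j\le a_j$. Then*

$$\Big|\ln\frac{\mathcal G_b(s_i,\dots,s_k)}{\Phi_i(b)}\Big|\le C(k-i+1)\frac{k^2}M.$$

*Proof.* We use downward induction on $i$, the case $i=k+1$ being trivial. Put

$$p_j=\frac{b_j}{w_i-b_j},\qquad d_{lj}=\frac{p_jw_l}{w_l-b_j},\qquad X=p\cdot\xi,\qquad Y_l=\sum_jd_{lj}\xi_j.$$

Every $b'\prec b$ satisfies the hypothesis for $i+1$. By (13), it is therefore enough to show that

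$$I:=\frac{\mathbb E\big[X^{s_i}e^{-X}\prod_{l>i}(X/Y_l)^\theta\big]}{\Gamma(s_i+1)}=\frac{e^{O(k^2/M)}}{\sqrt{2\pi\theta\Sigma_{ii}}}\prod_{l>i}\Big(\frac{Nz_i}{\Sigma_{il}}\Big)^\theta.\tag{17}$$

For nondecreasing $F\ge0$, the hypothesis on $b$ gives $0\le\sum F(a_j)-\sum F(b_j)\le kF(a_1)$. Set $\Sigma'_l=\sum_jd_{lj}$. By (16), for $l\ge i$,

$$0\le s_i-\theta|p|\le\theta kh_i,\qquad 1-\frac kM\le\frac{\Sigma'_l}{\Sigma_{il}}\le1,\qquad d_{lj}\le\frac{2\Sigma'_l}M.\tag{18}$$

Let $q=\theta(k-i)$. Insert

$$Y_l^{-\theta}=(\theta\Sigma_l')^{-\theta}\int_0^\infty e^{-t_lY_l/(\theta\Sigma'_l)}\frac{t_l^{\theta-1}dt_l}{\Gamma(\theta)}$$

and absorb the exponentials by rescaling the $\xi_j$. With $\epsilon_j=\sum_{l>i}t_ld_{lj}/(\theta\Sigma'_l)$, we get

$$I=\frac{\Gamma(s_i+q+1)}{\Gamma(s_i+1)\prod_{l>i}(\theta\Sigma'_l)^\theta}\int\prod_j(1+\epsilon_j)^{-\theta}f\Big(\frac p{1+\epsilon},s_i+q\Big)\prod_{l>i}\frac{t_l^{\theta-1}dt_l}{\Gamma(\theta)}.\tag{19}$$

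For $i=k$ there is no integration and $\epsilon=0$. Since $s_i\ge\theta M$, the prefactor equals $e^{O(k^2/M)}\prod_{l>i}(Nz_i/\Sigma_{il})^\theta$.

Put $U=\sum_lt_l$ and $B=\theta M/2$. Then $\theta|\epsilon|=U$ and $\epsilon_j\le U/B$. By concavity,

$$e^{-U}\le\prod_j(1+\epsilon_j)^{-\theta}\le(1+U/B)^{-B}.$$

By (18), the variance at $\epsilon=0$ is

$$V_0=\theta\Sigma_i'+(s_i-\theta|p|)+q+1=\theta\Sigma_{ii}\big(1+O(k/M)\big).$$

In particular $h_i^2/V_0=O(1/M)$, so Lemma 1 applies with $h=h_i$.

*Upper bound.* The characteristic functions satisfy $|\phi_\epsilon(t)|\le|\phi_0(t/(1+U/B))|$. So for every $U$, Lemma 1 gives $f\le(1+U/B)(1+C/M)/\sqrt{2\pi V_0}$. The remaining integral is

$$\int_0^\infty(1+U/B)^{1-B}\frac{U^{q-1}dU}{\Gamma(q)}=B^q\frac{\Gamma(B-1-q)}{\Gamma(B-1)}=e^{O(k^2/M)}.$$

*Lower bound.* If $U\le B$, the variance lies in $[V_0/4,V_0]$ and the mean is $O(h_i(k+U))$. Lemma 1 gives

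$$f\ge\frac{\big(1-C(k+U)^2/M\big)_+}{\sqrt{2\pi V_0}}.$$

This also holds for $U>B$, where the right side vanishes if $c$ is small. With the weight $e^{-U}$, the variable $U$ has law $\mathrm{Gamma}(q)$. So the integral in (19) is at least $(1-Ck^2/M)/\sqrt{2\pi V_0}$. This proves (17). ∎

Take $i=1$ and $b=a$, and return to $\mathcal J$ through (12). Stirling's formula gives, uniformly in $z_l$,

$$\frac{\Gamma(s_l+1)\Gamma(\theta(N-l+1))}{\Gamma(\theta(N-l+1)+s_l)}=\sqrt{2\pi s_l}\,(1+z_l)^{\frac12+\theta(l-1)}\Big(\frac{z_l^{z_l}}{(1+z_l)^{1+z_l}}\Big)^{\theta N}e^{O(k^2/M)}.$$

Moreover, with $w=w_a(z)$,

$$H_a(z)=z\ln(zw)-(1+z)\ln(1+z)-\frac1N\sum_j\ln(1-a_j/w).$$

Indeed, both sides vanish at $0^+$ and have the same derivative. Together with (16), this proves our first result.

**Theorem 1.** *For each $\beta>0$ there are $c,C>0$ such that the following holds for all $N$, all positive spectra $a$ and all $z_1\ge\dots\ge z_k>0$. If $M=\min_iM_i$ satisfies $k^2\le cM$, then*

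$$\boxed{\ \mathcal J_a(s)=e^{\varepsilon}\prod_{l\le k}e^{\theta NH_a(z_l)}\kappa_a(z_l,z_l)^{1/2}\prod_{i<l\le k}\kappa_a(z_i,z_l)^\theta,\qquad|\varepsilon|\le\frac{Ck^3}M.\ }\tag{20}$$

In the setting of (3), if the $z_i$ stay in a compact subset of $(0,z_c)$, the $h_i$ are bounded. Then $M\asymp N$ by (16), and the error tends to zero for $k=o(N^{1/3})$.

**Remark.** The order $k^3/N$ is attained. Take all $z_i=z$, and let half of the $a_j$ equal $1$ while the others tend to $0$. In this limit (7) gives $\ln\mathcal J_a(s)=\sum_{i=0}^{k-1}\varphi(\theta i)$, where

$$\varphi(x)=\ln\frac{\Gamma(\theta N/2+s_1-x)\,\Gamma(\theta N-x)}{\Gamma(\theta N/2-x)\,\Gamma(\theta N+s_1-x)}.$$

Here $\kappa_a(z,z)=\frac{1+z}{1+2z}$, so the logarithm of the main term of (20) is $k\varphi(0)+\theta\binom k2\varphi'(0)+O(k^2/N)$. For $x=o(N)$ one has $\theta N\varphi''(x)\to\frac z{1+z}-\frac{4z}{1+2z}<0$. Hence $|\varepsilon|\asymp k^3/N$ when $1\ll k\ll N$.

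### 3.3 One exponent across the transition

We now remove the condition on $M_1$. Fix $k\ge2$ and $\delta>0$. Assume that all $z_i$, $i\le k$, lie in $[\delta,1/\delta]$ and that $w_2\ge(1+\delta)a_1$. Constants may now depend on $k$ and $\delta$, and $N$ is large.

For $l\ge2$ we have $h_l\le C$ and $M_l\ge cN$. Lemma 2 with $i=2$, together with (13), gives

$$\mathcal G_a(s)=\mathcal G_a(s_1)\,\Phi_2(a)\,\mathbb E_*\Big[\prod_{l\ge2}(X/Y_l)^\theta\Big]e^{O(1/N)}.$$

Here $p_j=p_j(w_1)$, the variables $X,Y_l$ are as in the proof of Lemma 2, and $\mathbb P_*$ has density $X^{s_1}e^{-X}/(\Gamma(s_1+1)f(p,s_1))$.

We first check that $f(p,s_1)\ge c/N$. We have $m=-1$ and $s_1\le V\le CN^2$. If $V\ge C_0h_1^2$ with $C_0$ large, Lemma 1 gives the claim.

Otherwise $V\le Cp_1^2$. The variable $Z=\zeta-\sum_{j\ge2}p_j\xi_j$ has mean $\theta p_1+1$ and variance at most $Cp_1^2$. By the inequalities of Cantelli and Chebyshev, it lies in $[\theta p_1/2,C_1p_1]$ with probability at least $c$, for a large constant $C_1$. On this interval the density of $p_1\xi_1$ is at least $c/p_1\ge c'/N$. The claim follows.

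Next, write

$$\frac{Y_l}X=h_l-\frac1X\sum_je_j\xi_j,\qquad e_j=p_j(w_1)\big(p_1(w_l)-p_j(w_l)\big).$$

Since $p_j(w_1)(a_1-a_j)\le a_j$, we have $0\le e_j\le h_lp_j(w_l)\le C$. By Bernstein's inequality, $|\sum_je_j(\xi_j-\theta)|\le C\sqrt{N\ln N}$ outside an event of probability $N^{-2}$.

The function $x^{s_1}e^{-x}/\Gamma(s_1+1)$ is at most $1$, and it is at most $N^{-2}$ when $|x-s_1|\ge C\sqrt{N\ln N}$. So, outside an event of $\mathbb P_*$-probability $O(1/N)$,

$$\frac{Y_l}X=h_l-\frac{\theta\sum_je_j}{s_1}+O\Big(\sqrt{\tfrac{\ln N}N}\Big)=\frac{\Sigma_{1l}}{Nz_1}+O\Big(\sqrt{\tfrac{\ln N}N}\Big).$$

Since $1\le Y_l/X\le C$ always, this evaluates the expectation. We convert to $\mathcal J$ as before.

**Theorem 2.** *Fix $\beta,\delta>0$ and $k\ge2$. Uniformly over all $a$ and all $1/\delta\ge z_1\ge\dots\ge z_k\ge\delta$ with $w_a(z_2)\ge(1+\delta)a_1$, as $N\to\infty$,*

$$\boxed{\ \mathcal J_a(s)=\mathcal J_a(s_1)\prod_{l=2}^ke^{\theta NH_a(z_l)}\kappa_a(z_l,z_l)^{1/2}\prod_{i<l\le k}\kappa_a(z_i,z_l)^\theta\ \Big(1+O\big(\sqrt{\ln N/N}\big)\Big).\ }\tag{21}$$

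## 4 Extension beyond the transition

Fix $r\ge1$ and $\delta\in(0,1)$, and let $k\ge r$. Split the spectrum and the exponents:

$$\tau=(a_1,\dots,a_r),\qquad u=(a_{r+1},\dots,a_N),\qquad v=(s_{r+1},\dots,s_N),\qquad n=N-r.$$

Put

$$T_r(x)=\frac1N\sum_{j>r}\frac{a_j}{x-a_j},\qquad L=N\Big(1-\frac{a_{r+1}}{a_r}\Big).$$

In Sections 4.1–4.3, constants depend only on $\beta,r,\delta$, and $N$ is large. We assume, with $c_0$ a small constant,

$$z_1\le1/\delta,\qquad z_r\ge\max\big(T_r(a_r),z_{r+1}\big)+\delta,\qquad L\ge(\ln N)^2,\qquad k\le c_0L.\tag{22}$$

Raising the entries of $\tau$ and lowering those of $u$ preserves (22). By continuity we may therefore take the $a_j$ distinct.

### 4.1 An exact splitting

Write $b\prec a$ as $b=(\tau',u')$, where $\tau'$ has $r-1$ entries. The constraints are that $\tau'\prec\tau$, that $u'$ interlaces $u$ as in (9), and that $u'_1<\min\tau$. Comparing (8) and (10), we find

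$$\mathcal K_\sigma(a,b)=\frac{\Gamma(N\theta)}{\Gamma(r\theta)}\,\mathcal K_\sigma(\tau,\tau')\,\mathcal Q_{\sigma+(r-1)\theta}(u,u')\,\Big(\frac{\det\tau}{\det\tau'}\Big)^{n\theta}\frac{\Delta(\tau',u')\big(\Delta(\tau,u')\Delta(\tau',u)\big)^{\theta-1}}{\Delta(\tau,u)^{2\theta-1}}.$$

The product of the last two factors equals

$$\frac{\prod_{x\in\tau}\Pi_u(x)}{\prod_{x\in\tau'}\Pi_{u'}(x)}\ \Big(\frac{\prod_{x\in\tau}\rho(x)}{\prod_{x\in\tau'}\rho(x)}\Big)^{\theta-1}.$$

We iterate this identity $r$ times, and the factors $\Pi$ telescope. To express the result, introduce two independent chains.

* The chain $\tau=\tau^{(0)}\succ\tau^{(1)}\succ\dots\succ\tau^{(r)}=\emptyset$ has density $\prod_i\mathcal K_{s_i}(\tau^{(i-1)},\tau^{(i)})/\mathcal J_\tau(s_1,\dots,s_r)$.
* The Markov chain $u=u^{(0)},\dots,u^{(r)}$ takes its $i$-th step with law $\mathbb P^v_\sigma$, where $\sigma=s_i+(r-i)\theta$ and
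$$\mathbb P_\sigma^v(du')=\frac{\mathcal Q_\sigma(u,u')\mathcal J_{u'}(v)}{\Lambda_\sigma(v)\mathcal J_u(v)}\,du'.$$
This is a probability measure by (11).

Let $\rho_i$ be the function (9) of the $i$-th step, and put $x_i=\min\tau^{(i-1)}$, so that $a_r=x_1\le\dots\le x_r$. Define

$$\Omega_i=\frac{\prod_{x\in\tau^{(i-1)}}\rho_i(x)}{\prod_{x\in\tau^{(i)}}\rho_i(x)},\qquad W=\prod_{i=1}^r\mathbf 1\{u_1^{(i)}<x_i\}\,\Omega_i^{\theta-1}.$$

Then we have exactly

$$\mathcal J_a(s)=\mathbf c_r(s)\,\mathcal J_\tau(s_1,\dots,s_r)\,\mathcal J_u(v)\prod_{i\le r}\Pi_u(a_i)\ \mathbb E[W],\tag{23}$$

where

$$\mathbf c_r(s)=\prod_{i=1}^r\frac{\Gamma(\theta(N-i+1))}{\Gamma(\theta(r-i+1))}\prod_{j=r+1}^N\frac{\Gamma(s_i-s_j+\theta(j-i))}{\Gamma(s_i-s_j+\theta(j-i+1))}\tag{24}$$

is a ratio of Harish-Chandra $c$-functions.

Where $W\ne0$, each $\rho_i$ is increasing on $[x_i,\infty)$, with values in $(0,1)$. Interlacing then gives

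$$\rho_i(x_i)\le\Omega_i\le1.\tag{25}$$

### 4.2 Concentration of one Baxter step

The law $\mathbb P^v_\sigma$ contains the unknown function $\mathcal J_{u'}(v)$. We use only two facts about it: it is nondecreasing, and its effect on the mean of $\ln\det u'$ is known from (11). The FKG inequality turns these facts into concentration. The idea of dominating a Lipschitz function by a linear one, in a positively correlated system, goes back to Newman [17].

Put $\eta=\delta^2/32$. In the next lemma $u$ is any starting point, $x>u_1$, $\rho=\rho(x)$, and $\sigma=\theta Nz$ with $z_{r+1}+\delta/2\le z\le2/\delta$.

**Lemma 3.** *(a) For $0<\alpha<1$ one has $\mathbb E^v_\sigma[\rho^{-\alpha}\mathbf 1_{\rho>0}]\le C_\alpha N$.*

*(b) Put $h=x/(x-u_1)$ and $t=\frac1N\sum_ju_j/(x-u_j)$. If $h\le\eta^{-r}N/L$ and $t\le z-\delta/2$, then*

$$\mathbb E^v_\sigma\big|\rho_+-(1-t/z)\big|\le C\big(L^{-1/2}+k/L\big),\qquad\mathbb P^v_\sigma(\rho\le\eta)\le e^{-cL}.$$

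*Proof.* (a) Condition on $y/|y|$ and put $\ell=\ln|y|$. The density of $\ell$ is proportional to $e^{n\theta\ell}(1+e^\ell)^{-\sigma-(n+1)\theta}\mathcal J_{u'}(v)$. By (9), every $u'_l$ increases with $\ell$. So this density, multiplied by $e^{(\sigma+\theta)\ell}$, is nondecreasing. A probability density with this property is at most $\sigma+\theta$. Since $\rho=1-e^{\ell-\ell_0}$ for some $\ell_0$, the expectation is at most

$$2+(\sigma+\theta)\int_0^{\ln2}(1-e^{-\ell})^{-\alpha}d\ell.$$

(b) Let $g=1-\rho_+$ and $A=\ln(\det u'/\det u)$. On $\{u_1'<x\}$,

$$\frac{\partial g}{\partial\ln u'_l}=\frac{u'_l}{x-u_l}\prod_{j\ne l}\frac{x-u'_j}{x-u_j}\in[0,h],$$

and $g=1$ elsewhere. Thus $g$, $hA-g$ and $hA-|g-t/z|$ are all nondecreasing in $u'$. In what follows, $\sigma'=\theta Nz'$ with $z'\in[z-\delta/4,z]$. Note that $t/z'\le1-4\eta$.

*The law for $v=0$.* Under $\mathbb P^0_{\sigma'}$ we have $y_j=\xi_j/\zeta$, with $\zeta$ an independent $\mathrm{Gamma}(\sigma'+\theta)$ variable. The sum $\sum_j\xi_ju_j/(x-u_j)$ has mean $\theta Nt$ and variance at most $\theta Nth\le CN^2/L$. Since $L\le N$, it follows that

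$$\mathbb E^0_{\sigma'}|g-t/z'|\le CL^{-1/2}.\tag{26}$$

*The shift of $A$.* By (10) and (11), $\mathbb E^v_{\sigma'}A=-\partial_{\sigma'}\ln\Lambda_{\sigma'}(v)$. At most $k$ factors of $\Lambda$ depend on $v$. Each contributes $O(1/N)$, because $\sigma'-v_1\ge\theta N\delta/4$. Hence

$$\mathbb E^v_{\sigma'}A-\mathbb E^0_{\sigma'}A\le Ck/N.\tag{27}$$

*Positive correlation.* The FKG inequality for densities [16] states the following. If a density $\pi$ on a product of intervals satisfies $\pi(x\vee y)\pi(x\wedge y)\ge\pi(x)\pi(y)$, then nondecreasing functions are nonnegatively correlated. By truncation, it suffices that the two functions and their product be integrable.

The law $\mathbb P^0_{\sigma'}$ lives on a product of intervals. Its density is $\Delta(u')$ times functions of one variable, and $\partial_l\partial_j\ln\Delta(u')>0$ for $l\ne j$. So the inequality applies to it.

Apply it at $\sigma'=\sigma$ to $\mathcal J_{u'}(v)$ and $hA-|g-t/z|$. We obtain

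$$\mathbb E^v_\sigma|g-t/z|\le\mathbb E^0_\sigma|g-t/z|+h\big(\mathbb E^v_\sigma A-\mathbb E^0_\sigma A\big).$$

With (26) and (27), this is the first estimate.

For the second, let $\mathcal B=\{g\ge1-\eta\}$. Apply the inequality to $\mathcal J_{u'}(v)\mathbf 1_{\mathcal B}$ and $hA-g$. With (26) this gives

$$h\big(\mathbb E^v_{\sigma'}[A\mid\mathcal B]-\mathbb E^0_{\sigma'}A\big)\ge1-\eta-\mathbb E^0_{\sigma'}g\ge2\eta.$$

Up to normalization, the law $\mathbb P^v_{\sigma'}$ depends on $\sigma'$ only through the weight $e^{-\sigma'A}$. Therefore, if $c_0$ is small,

$$\partial_{\sigma'}\ln\mathbb P^v_{\sigma'}(\mathcal B)=\mathbb E^v_{\sigma'}A-\mathbb E^v_{\sigma'}[A\mid\mathcal B]\le\frac{Ck}N-\frac{2\eta}h\le-\frac{cL}N.$$

Integrating over the range of $\sigma'$, which has length $\theta N\delta/4$, completes the proof. ∎

### 4.3 Asymptotic behavior of the condensed block

We evaluate $\mathbb E[W]$ in three steps.

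**Replacing $\rho_i$ by its typical value.** Condition on the $\tau$-chain. Let $E_i$ be the event that $\rho_j(a_r)>\eta$ for all $j\le i$. If $u_1<x$ and $\rho(x)>0$, then $\rho(x)\le(x-u'_1)/(x-u_1)$. By induction, on $E_i$,

$$a_r-u^{(i)}_1\ge\eta^i(a_r-a_{r+1}).$$

So on $E_{i-1}$, for every $x\ge a_r$, the starting point $u^{(i-1)}$ has $h\le\eta^{-r}N/L$. By interlacing it also has $t=T_r(x)+O(1/L)$. Lemma 3(b) therefore applies to the $i$-th step, with $z=z_i+O(1/N)$. In particular $\mathbb P(E_r^c)\le re^{-cL}$.

On $E_r$, all indicators in $W$ equal $1$, and all the values $\rho_i(x)$ that occur lie in $[\eta,1]$. Let $W_0$ be $\prod_i\Omega_i^{\theta-1}$ with each $\rho_i(x)$ replaced by $1-T_r(x)/z_i$, which also lies in $[\eta,1]$. Then $W_0$ is bounded, and Lemma 3(b) gives

$$\mathbb E\big[|W-W_0|\,\mathbf 1_{E_r}\big]\le C\big(L^{-1/2}+k/L\big).\tag{28}$$

**The exceptional event.** If $\theta\ge1$, then $W\le1$ by (25). If $\theta<1$, choose $q>1$ with $q(1-\theta)<1$. By (25) and Lemma 3(a), applied successively to the steps $r,r-1,\dots,1$, we have $\mathbb EW^q\le(CN)^r$. In both cases, Hölder's inequality and $L\ge(\ln N)^2$ give

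$$\mathbb E[W\mathbf 1_{E_r^c}]\le N^Ce^{-cL}\le L^{-1/2}.$$

**Freezing the $\tau$-chain.** Interlacing gives $\tau^{(i)}_l\ge a_{i+l}$. Define

$$\mathcal E=\sum_{i<r}(s_i-s_{i+1})\sum_l\ln\frac{\tau_l^{(i)}}{a_{i+l}}\ \ge0,\qquad f_i(x)=\ln\Big(1-\frac{T_r(x)}{z_i}\Big).$$

Summation by parts gives

$$\ln W_0=(\theta-1)\Big[\sum_{i\le r}f_i(a_i)+\sum_{i<r}\sum_l\Big((f_{i+1}-f_i)(\tau^{(i)}_l)-(f_{i+1}-f_i)(a_{i+l})\Big)\Big].$$

For $x\ge a_r$ we have $|xT_r'(x)|\le CN/L$. Hence $|x(f_{i+1}-f_i)'(x)|\le C(s_i-s_{i+1})/L$, and the double sum is $O(\mathcal E/L)$.

Consider the Markov chain with kernels $\mathcal K_0$. With respect to it, the $\tau$-chain has density $e^{-\mathcal E}/\mathcal Z$, where $\mathcal Z=\mathcal J_\tau(s_1,\dots,s_r)/\prod_{i\le r}a_i^{s_i}$. By Jensen's inequality, $\mathbb E\mathcal E\le\ln\mathbb Ee^{\mathcal E}=-\ln\mathcal Z$. By (7) and monotonicity,

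$$\mathcal J_\tau(s_1,\dots,s_r)\ge a_1^{s_1}\,\mathbb E[\gamma_1^{s_1}]\,\mathcal J_{(a_2,\dots,a_r)}(s_2,\dots,s_r),$$

and $\mathbb E\gamma_1^{s_1}\ge cN^{-\theta r}$ in dimension at most $r$. Iterating gives $\mathcal Z\ge N^{-C}$. Thus $\mathbb E\mathcal E/L\le C\ln N/L\le CL^{-1/2}$.

The three steps show that $\mathbb EW=\prod_{i\le r}e^{(\theta-1)f_i(a_i)}+O(L^{-1/2}+k/L)$, and the main term is bounded below. We insert this in (23).

**Theorem 3.** *Fix $\beta>0$, $r\ge1$ and $\delta\in(0,1)$. There is $c_0>0$ such that, as $N\to\infty$, uniformly over all spectra and ordered exponents satisfying (22),*

$$\boxed{\begin{aligned}\mathcal J_a(s)={}&\mathbf c_r(s)\ \mathcal J_{(a_1,\dots,a_r)}(s_1,\dots,s_r)\ \mathcal J_{(a_{r+1},\dots,a_N)}(s_{r+1},\dots,s_k)\\&\times\prod_{i\le r<j}\Big(1-\frac{a_j}{a_i}\Big)^{-\theta}\prod_{i\le r}\Big(1-\frac{T_r(a_i)}{z_i}\Big)^{\theta-1}\Big(1+O\big(L^{-1/2}+k/L\big)\Big).\end{aligned}}\tag{29}$$

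**Remark.** Inside each block, eigenvalues and exponents may coincide or be arbitrarily close. If $a_1,\dots,a_r$ are outliers, then $L\asymp N$ and any rank $k=o(N)$ is allowed.

### 4.4 The two phases together

We return to the setting of (3), where $\mu_a\to\mu$ and $a_1\to a_+$. Then $a_i\to a_+$ for each fixed $i$. Also $\mathcal T_a\to\mathcal T_\mu$, with derivatives, locally uniformly on $(a_+,\infty)$. It follows that $w_a(z)\to w_\mu(z)$ for all $z>0$.

Fix $z_1\ge\dots\ge z_k>0$, of which at most one equals $z_c$. Let $r$ be the number of $z_i$ larger than $z_c$. If $r\ge1$, we assume the *edge condition*

$$\frac{N(a_r-a_{r+1})}{(\ln N)^2}\to\infty,\qquad T_r(a_r)\to z_c.\tag{30}$$

It holds for every fixed $r$ when the $a_j$ are the quantiles of a density comparable to $(a_+-x)^\alpha$ near $a_+$, with $\alpha>0$. Indeed, $a_r-a_j\ge c(j/N)^{1/(1+\alpha)}$ for $j>r$, and dominated convergence applies.

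Under (30), Theorem 3 applies. For $i\le r$ we have $T_r(a_i)\le T_r(a_r)$, and $\liminf T_r(a_i)\ge\mathcal T_\mu(w)$ for every $w>a_+$. So $T_r(a_i)\to z_c$. By (24),

$$\mathbf c_r(s)\sim\mathbf c_r(s_1,\dots,s_r,0,\dots,0)\prod_{i\le r<l\le k}(1-z_l/z_i)^{-\theta},\tag{31}$$

and in the first factor the product over $j$ telescopes.

For the lower block we use Theorem 1, or Theorem 2 if $z_{r+1}=z_c$. This gives

$$\mathcal J_u(v)\sim\prod_{l=r+1}^k\mathcal J_u(s_l)\prod_{r<i<l\le k}\kappa_\mu(z_i,z_l)^\theta.\tag{32}$$

Finally, let $z_l<z_c$. Apply Lemma 2 to $r+1$ exponents all equal to $s_l$, with $i=r+1$ and $b=u$. It shows that $\mathcal G_u(s_l)/\mathcal G_a(s_l)\sim\Pi_u(w_l)/\Pi_a(w_l)$. Hence

$$\mathcal J_u(s_l)\sim\mathcal J_a(s_l)\Big[(1+z_l)\Big(1-\frac{a_+}{w_\mu(z_l)}\Big)\Big]^{\theta r}.$$

By (4), the last factor combines with (31) into $\prod_{i\le r}\kappa_\mu(z_i,z_l)^\theta$. Evaluating $\mathcal J_a(s_l)$ by Theorem 1, we reach the sharp form of (3).

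**Theorem 4.** *Let $\beta>0$, $\mu_a\to\mu$ weakly and $a_1\to a_+$. Fix $z_1\ge\dots\ge z_k>0$, of which $r$ exceed $z_c$. If $r\ge1$, assume (30). If no $z_i$ equals $z_c$, then*

$$\boxed{\ \mathcal J_a(s)\sim\mathcal J_{(a_1,\dots,a_r)}(s_1,\dots,s_r)\prod_{i\le r}\mathcal C_i\prod_{l=r+1}^k\Big[e^{\theta NH_a(z_l)}\kappa_\mu(z_l,z_l)^{1/2}\prod_{i<l}\kappa_\mu(z_i,z_l)^\theta\Big],\ }\tag{33}$$

*where the first factor is $1$ if $r=0$, and*

$$\mathcal C_i=\frac{\Gamma(\theta(N-i+1))\,\Gamma(s_i+\theta(r-i+1))}{\Gamma(\theta(r-i+1))\,\Gamma(s_i+\theta(N-i+1))}\Big(1-\frac{z_c}{z_i}\Big)^{\theta-1}\prod_{j>r}\Big(1-\frac{a_j}{a_i}\Big)^{-\theta}.$$

*If $z_{r+1}=z_c>z_{r+2}$, the same formula holds with the bracket $l=r+1$ replaced by*

$$\mathcal J_{(a_{r+1},\dots,a_N)}(s_{r+1})\prod_{i\le r}(1-z_c/z_i)^{-\theta}.$$

The rank one factor in the critical case is the single integral given by (13) and (14). We do not expand it further.

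## 5 Application to symmetric polynomials

Let $Q_\lambda$ be the Jack polynomial in the dual normalization, and put $g_m=Q_{(m)}$, so that $\sum_mg_m(a)t^m=\prod_j(1-a_jt)^{-\theta}$. For $\beta=2$ these are the Schur and complete homogeneous polynomials. The evaluation formula for $Q_\lambda(1^N)$ [13, VI.10] gives, for a partition with $k$ rows,

$$\frac{\mathcal G_a(\lambda)}{Q_\lambda(a)}=\prod_{i\le k}\Gamma(\lambda_i+\theta(k-i)+1)\prod_{i<l\le k}\frac{\Gamma(\lambda_i-\lambda_l+\theta(l-i-1)+1)}{\Gamma(\lambda_i-\lambda_l+\theta(l-i)+1)}.$$

Take $\lambda_i=\lfloor\theta Nz_i\rfloor$ with $z_1>\dots>z_k>0$ fixed. The right side is then equivalent to $\prod_i\lambda_i!\prod_{i<l}(1-z_l/z_i)^{-\theta}$.

Suppose that $z_1>z_c$ and that (30) holds with index $1$. Apply Theorem 3, with a block of size one, both to $\lambda$ and to $(\lambda_1)$, and divide. By (31),

$$Q_\lambda(a)\sim g_{\lambda_1}(a)\,Q_{(\lambda_2,\dots,\lambda_k)}(a_2,\dots,a_N).$$

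We repeat this for every $z_i>z_c$. The remaining rows are handled by (32), which allows for the integer parts because Theorems 1 and 2 are uniform in $z$. By (12) and (4), each remaining pair contributes the $\theta$-th power of

$$\frac{\kappa_\mu(z_i,z_l)}{1+z_l}\Big(1-\frac{z_l}{z_i}\Big)=1-\frac{w_\mu(z_i)}{w_\mu(z_l)}.$$

**Corollary 5.** *Let $\beta>0$, $\mu_a\to\mu$ weakly and $a_1\to a_+$. Fix $z_1>\dots>z_k>0$, of which $r$ exceed $z_c$, and assume (30) for each of the indices $1,\dots,r$. Then, for $\lambda_i=\lfloor\theta Nz_i\rfloor$,*

$$\boxed{\ Q_\lambda(a)\sim\prod_{i\le r}g_{\lambda_i}(a_i,\dots,a_N)\prod_{l=r+1}^kg_{\lambda_l}(a_{r+1},\dots,a_N)\prod_{r<i<l\le k}\Big(1-\frac{w_\mu(z_i)}{w_\mu(z_l)}\Big)^\theta.\ }$$

This is the precise version of the factorization of low-rank Schur and Jack polynomials predicted in [1]. Below the transition it holds up to an explicit constant. Beyond it, each row removes one eigenvalue from the rows that follow.

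## Conclusion

The $S$-transform controls more than the exponential rate of the multiplicative spherical integral. For every $\beta>0$, the kernel (4) gives the constant term below the transition, as well as the interaction between the two phases. Under the gap conditions (22), the exponents beyond the transition form a spherical integral of fixed dimension with the largest eigenvalues.

We have not treated negative exponents, or several condensed exponents when the gap conditions fail. If two or more exponents are critical, Theorem 3 still removes those beyond the transition, but the remaining factor is not evaluated here.
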